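\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\Borel}{\mathcal B}
\newcommand{\Hist}{\mathcal H}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\nats}{\mathbb N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ProcX}{\mathbb X}
\newcommand{\ProcY}{\mathbb Y}
\newcommand{\loss}{\ell}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{problem}{Open Problem}

\title{A Short Proof of Universal Consistency with\\ Arbitrarily Dependent Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

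\maketitle

\begin{abstract}
\citet{hanneke:22} proved that one online learning rule has sublinear regret against every
measurable predictor, whatever the responses, provided the input process satisfies a continuity
condition that holds for all stationary processes. This work gives a short, self-contained proof
of that theorem in its full generality. The original argument aggregates a countable dense family
of functions. Ours needs no such family: it controls the regret against a constant on a set, and
observes that the sets on which this regret is sublinear form a monotone class. The learning rule
is regret matching, with no learning rates or restarts.
\end{abstract}

\noindent\textbf{Keywords:} online learning, universal consistency, stochastic processes,
regret matching, monotone class theorem

\section{Introduction}
\label{sec:intro}

In online learning, a learner is shown an input $X_t$ in each round $t$ and must commit to a
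\emph{prediction} $\hat Y_t$ before the \emph{response} $Y_t$ is revealed. Given a loss function
$\loss$, its \emph{regret} against a predictor $f_0$ after $n$ rounds is
$\sum_{t=1}^{n} \big( \loss(\hat Y_t,Y_t) - \loss(f_0(X_t),Y_t) \big)$.
The learner is \emph{universally consistent} if, for each measurable $f_0$, this quantity is
almost surely at most $o(n)$.

Such a guarantee requires some assumption on the data. The classical theory takes the pairs
$(X_t,Y_t)$ to be i.i.d.\ \citep{stone:77,devroye:96}, or stationary and ergodic
\citep{gyorfi:99}. \citet{hanneke:22} showed that, for bounded separable metric losses, an
assumption on the inputs alone is enough. They need only satisfy a continuity condition due to
\citet{hanneke:21} (Condition~\ref{con:kc} below), and the responses may be arbitrary.

That proof has three parts. The first extends a high-probability regret bound for the Hedge
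algorithm to infinitely many experts, by restarting it on longer and longer blocks with more
experts and a retuned learning rate. The second supplies the experts: a countable family of
functions that is dense, in the sense of long-run average loss, under every process satisfying the
condition \citep[Lemma~24]{hanneke:21}. The third matches the quality of approximation to the
growth of the pool of experts, using a lemma on double arrays \citep[Lemma~35]{hanneke:21}.

In the present work, we prove the same theorem without any of these results. The idea is to
\emph{localize} the regret. For a set $A$ and a value $y$, we compare the learner with the
constant prediction $y$ on just those rounds with $X_t \in A$. A one-step computation shows that
regret matching makes this regret sublinear for countably many pairs $(A,y)$ at once.
Condition~\ref{con:kc} then says, almost word for word, that the sets with sublinear regret are
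closed under monotone limits. The guarantee therefore passes from a countable algebra to all
measurable sets. Since localized regret is additive over disjoint sets, it passes from constants
to functions as well.

\section{Formal Setup and Main Result}
\label{sec:main}

The setting is that of \citet{hanneke:22}. Let $\X$ be a non-empty separable metrizable space
with Borel $\sigma$-algebra $\Borel$. Let $(\Y,\loss)$ be a non-empty bounded separable metric
space, also with its Borel $\sigma$-algebra, and scaled so that $\loss \leq 1$. The data form a
stochastic process $(\ProcX,\ProcY) = \{(X_t,Y_t)\}_{t=1}^{\infty}$ on $\X \times \Y$. The upper
frequency of visits to a set $A \in \Borel$ is
\[
\hat\mu_{\ProcX}(A) = \limsup_{n \to \infty} \frac1n \sum_{t=1}^{n} \ind_A(X_t).
\]

\begin{condition}[\citealp{hanneke:21}]
\label{con:kc}
Whenever $A_k \in \Borel$ and $A_k \downarrow \emptyset$, we have
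$\E[\hat\mu_{\ProcX}(A_k)] \to 0$.
\end{condition}

An \emph{online learning rule} produces each $\hat Y_t \in \Y$ as a measurable function of
$X_{1:t}$, $Y_{1:(t-1)}$, and internal randomness that is independent of the data. It is
\emph{strongly universally consistent} for a family of processes if, for each $(\ProcX,\ProcY)$
in the family and each measurable $f_0 : \X \to \Y$,
\[
\limsup_{n \to \infty} \frac1n \sum_{t=1}^{n}
\Big( \loss(\hat Y_t,Y_t) - \loss(f_0(X_t),Y_t) \Big) \leq 0
\quad\text{almost surely.}
\]

\begin{theorem}[\citealp{hanneke:22}]
\label{thm:main}
Some online learning rule is strongly universally consistent for the family of all
$(\ProcX,\ProcY)$ whose input process $\ProcX$ satisfies Condition~\ref{con:kc}.
\end{theorem}

If $\ProcX$ is stationary, Birkhoff's ergodic theorem gives
$\E[\hat\mu_{\ProcX}(A)] = \P(X_1 \in A)$, so Condition~\ref{con:kc} holds. This yields the
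following special case.

\begin{corollary}[\citealp{hanneke:22}]
\label{cor:stationary}
The same rule is strongly universally consistent for the family of all $(\ProcX,\ProcY)$ with
$\ProcX$ stationary.
\end{corollary}

\paragraph{Relation to prior results}
Our contribution is the proof; the statements above are Hanneke's. His strategy of aggregating a
rich countable family of predictors has a precedent in \citet{gyorfi:99}. It also underlies the
results for contextual bandits under Condition~\ref{con:kc} of \citet{bhj:22,bhj:23}.
\citet{blanchard:23}, again building on Hedge, extended Theorem~\ref{thm:main} to adaptive
responses, to other losses, and, for suitable $\Y$, to more input processes.

The tools we use in place of that strategy are classical. Regret matching is due to
\citet{hart:00}, and its quadratic potential goes back to \citet{blackwell:56}. Regret on
selected rounds was studied by \citet{freund:97}, \citet{lehrer:03}, and \citet{blum:07}. In
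particular, Lehrer controls infinitely many such regrets at once by infinite-dimensional
approachability (see also \citealp{perchet:14}). Lemma~\ref{lem:matching} below is a result of
this known kind, and its proof ends with the passage to square times from Rajchman's proof of the
strong law of large numbers. The step that we have not seen elsewhere is the use of localized
regret together with Lemma~\ref{lem:monotone}. It applies the usual ``good sets'' argument of
measure theory to the regret guarantee itself, and so removes the need for a dense family of
functions.

\section{Proof of the Theorem}
\label{sec:proof}

We define the rule, show that it succeeds on a countable algebra of sets, and then take monotone
limits. Apart from basic properties of expectation, the only outside result needed is the
\emph{monotone class theorem} \citep[Theorem~3.4]{billingsley:95}: if a family of sets contains an
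algebra $\A$, and is closed under increasing countable unions and decreasing countable
intersections, then it contains $\sigma(\A)$.

For $A \in \Borel$ and measurable $g : \X \to \Y$, define the \emph{regret against $g$ on $A$} by
\[
R_n(A,g) = \sum_{t=1}^{n} \ind_A(X_t) \Big( \loss(\hat Y_t,Y_t) - \loss(g(X_t),Y_t) \Big),
\qquad R_0(A,g) = 0.
\]
Each summand lies in $[-1,1]$. We identify a value $y \in \Y$ with the corresponding constant
function, and write $a^+ = \max\{a,0\}$. For a given rule and process, say that $A$ is
\emph{good for $g$} if
\[
\limsup_{n \to \infty} R_n(A,g)/n \leq 0 \quad\text{almost surely.}
\]
Our goal is to make $\X$ good for every measurable $f_0$.

\paragraph{The learning rule}
Let $\A$ be the algebra generated by a countable base for the topology of $\X$, so that $\A$ is
countable and $\sigma(\A) = \Borel$. Let $D = \{d_1,d_2,\ldots\}$ be dense in $\Y$, and list
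$\A \times D$ as $(A_1,y_1),(A_2,y_2),\ldots$ (both lists may have repetitions). In round $t$, the
rule draws an index $i$ with probability proportional to
\begin{equation}
\label{eqn:rule}
w_{t,i} = 2^{-i}\, \ind_{A_i}(X_t)\, R_{t-1}(A_i,y_i)^+
\end{equation}
and predicts $\hat Y_t = y_i$. To be precise, let $W_t = \sum_i w_{t,i} \leq t-1$, and let
$U_1,U_2,\ldots$ be i.i.d.\ uniform on $(0,1)$ and independent of the data. The index drawn is the
least $i$ with $w_{t,1} + \cdots + w_{t,i} \geq U_t W_t$. This also covers the case $W_t = 0$,
and by induction it makes $\hat Y_t$ a measurable function of $(X_{1:t},Y_{1:(t-1)},U_{1:t})$.

\begin{lemma}
\label{lem:matching}
Under this rule, for any process $(\ProcX,\ProcY)$, every $A \in \A$ is good for every $y \in D$.
\end{lemma}

\begin{proof}
Let $S_{n,i} = R_n(A_i,y_i)^+$ and $\Phi_n = \sum_i 2^{-i} S_{n,i}^2$. For $|b| \leq 1$ we have
$((a+b)^+)^2 \leq (a^+ + b)^2 \leq (a^+)^2 + 2a^+ b + 1$. Applying this to each term of $\Phi_t$
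gives
\[
\Phi_t \leq \Phi_{t-1}
+ 2 \Big( W_t\, \loss(\hat Y_t,Y_t) - \sum_i w_{t,i}\, \loss(y_i,Y_t) \Big) + 1.
\]
Condition on $\Hist_t = (X_{1:t},Y_{1:t},U_{1:(t-1)})$, which determines $Y_t$ and the weights,
and is independent of $U_t$. If $W_t > 0$, index $i$ is drawn with conditional probability
$w_{t,i}/W_t$, so the term in parentheses has conditional mean zero. If $W_t = 0$, that term
vanishes. Hence $\E[\Phi_n] \leq n$, and so $\E[S_{n,i}^2] \leq 2^i n$.

For each $i$, it follows that
$\E\big[ \sum_m (S_{m^2,i}/m^2)^2 \big] \leq 2^i \sum_m m^{-2} < \infty$, and therefore
$S_{m^2,i}/m^2 \to 0$ almost surely. Since $S_{n,i} \leq S_{m^2,i} + 2m$ for
$m^2 \leq n < (m+1)^2$, we conclude that $S_{n,i}/n \to 0$ almost surely.
\end{proof}

The next lemma holds for any learning rule, and is the only place where
Condition~\ref{con:kc} enters.

\begin{lemma}
\label{lem:monotone}
Let $\ProcX$ satisfy Condition~\ref{con:kc}. If $C_1,C_2,\ldots \in \Borel$ are good for $g$, and
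$C_k \uparrow C$ or $C_k \downarrow C$, then $C$ is good for $g$.
\end{lemma}

\begin{proof}
In both cases the symmetric differences satisfy $C \triangle C_k \downarrow \emptyset$. Since
$C_k$ is good for $g$ and
$R_n(C,g) \leq R_n(C_k,g) + \sum_{t=1}^{n} \ind_{C \triangle C_k}(X_t)$ for every $k$, we have
\[
\limsup_{n \to \infty} R_n(C,g)/n \leq \inf_k \hat\mu_{\ProcX}(C \triangle C_k)
\quad\text{almost surely.}
\]
The right side is non-negative and has mean zero by Condition~\ref{con:kc}, so it is zero almost
surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the rule \eqref{eqn:rule}, and let $\ProcX$ satisfy Condition~\ref{con:kc}. For each
$y \in D$, the sets that are good for $y$ include $\A$ by Lemma~\ref{lem:matching}, and are closed
under monotone limits by Lemma~\ref{lem:monotone}. By the monotone class theorem,
\begin{equation}
\label{eqn:all-sets}
\text{every } B \in \Borel \text{ is good for every } y \in D.
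\end{equation}

Now take a measurable $f_0 : \X \to \Y$ and $\eps > 0$. Let $B_j$ be the set of $x$ for which $j$
is the least index with $\loss(d_j,f_0(x)) < \eps$. These sets form a measurable partition of
$\X$. Let $g$ equal $d_j$ on $B_j$, and put $C_k = B_1 \cup \cdots \cup B_k$. Then
\[
R_n(C_k,g) = \sum_{j=1}^{k} R_n(B_j,d_j),
\]
so each $C_k$ is good for $g$ by \eqref{eqn:all-sets}. As $C_k \uparrow \X$,
Lemma~\ref{lem:monotone} shows that $\X$ is good for $g$. The triangle inequality gives
$R_n(\X,f_0) \leq R_n(\X,g) + \eps n$, and hence $\limsup_n R_n(\X,f_0)/n \leq \eps$ almost
surely. Taking $\eps = 1/m$ for each $m \in \nats$ completes the proof.
\end{proof}

\section{Open Problems}
\label{sec:open-problem}

\citet{hanneke:22} asked whether Theorem~\ref{thm:main} extends to other losses, whether a simpler
rule achieves it, and whether more input processes can be allowed. The rule \eqref{eqn:rule} is
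one answer to the second question, although it says nothing about the nearest neighbor and local
averaging rules also mentioned there. The first and third questions were addressed by
\citet{blanchard:23}, and it is natural to ask how much of their theory has an equally short
proof.

For bounded losses, two of their extensions follow from the argument above. First, the loss may be
$\rho^\alpha$ for a separable metric $\rho \leq 1$ and $\alpha \geq 1$, which includes the squared
loss on $[0,1]$. One defines the sets $B_j$ using $\rho$, and replaces the triangle inequality by
$|\rho(a,y)^\alpha - \rho(b,y)^\alpha| \leq \alpha \rho(a,b)$. Second, the responses may react to
the learner's earlier predictions, because the only independence used is that of $U_t$ from
$\Hist_t$.

Their extension to more input processes does not follow in this way. For totally bounded $\Y$,
among other spaces, they show it is enough that, for each countable measurable partition of $\X$,
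the points $X_1,\ldots,X_n$ almost surely meet only $o(n)$ cells. Lemma~\ref{lem:monotone} can
fail under this weaker assumption. For example, take $\X = \nats$, $X_t = \lceil \sqrt t\, \rceil$,
and binary responses $Y_t = 1$. For the rule that always predicts $0$, every finite set is good
for the constant $1$, but $\nats$ is not.

\begin{problem}
For totally bounded $\Y$, can localized regret, perhaps on sets chosen from the observed inputs,
give a comparably short proof of universal consistency under this weaker assumption?
\end{problem}

\end{document}
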